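# A two-point regularized Newton method for monotone nonlinear equations that may have no solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic convergence theory of regularized Newton methods for a monotone system $F(x)=0$ assumes that the system has a solution. We assume only that $\|F\|$ attains its minimum. At the minimizers $F$ takes a single value $v$, which is unknown and may be large. We apply the regularized Newton step with correction of Fan and Yuan to the map $F(x)-F(x-\tau F(x))$. An iteration uses two values of $F$, two Jacobians and one factorization. Suppose that $\|F(x)-v\|$ provides a local error bound with constant $c$ near a minimizer $x^*$, and that the Jacobian is Lipschitz continuous near $x^*$ and near $x^*-\tau v$. If $v=0$, or $\tau c>1$, or $F$ is the gradient of a convex function, the method converges locally and Q-quadratically to a minimizer, which need not be isolated. Under an additional growth condition, a restarted version converges R-quadratically without a good starting point. We also show that distant evaluations cannot be avoided for general monotone maps. In high dimension, deterministic methods that use $F$ and its Jacobian only in a small fixed ball converge at best linearly in the worst case.

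**Keywords:** monotone nonlinear equations; inconsistent systems; regularized Newton method; correction technique; local error bound; nonzero residual

**AMS Subject Classification:** 65K05; 65H10; 90C30

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, so that $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. We study the system

$$F(x)=0 \tag{1}$$

without assuming that it is solvable. Our standing assumption is that the set of least-squares solutions

$$X^*=\operatorname*{argmin}_{x\in\mathbb R^n}\|F(x)\|$$

is nonempty. On this set $F$ has a constant value $v$ (Lemma 2.1), and (1) is solvable exactly when $v=0$. The case $v\ne0$ arises, for example, from infeasible convex problems and from convex functions that are unbounded below. All norms are Euclidean, $J=F'$, and $N(x,b)$ is the open ball with centre $x$ and radius $b$.

Write $F_k=F(x_k)$ and $J_k=J(x_k)$. Fan and Yuan [8] proposed the iteration $x_{k+1}=x_k+s_k$, where

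$$(J_k+\lambda_kI)d_k=-F_k,\qquad (J_k+\lambda_kI)s_k=-F_k+\lambda_kd_k,\qquad \lambda_k=\|F_k\|. \tag{2}$$

Their main result [8, Theorem 2.6] gives local quadratic convergence when (1) is solvable, $J$ is Lipschitz continuous and $\|F\|$ provides a local error bound. Related results cover other regularized Newton methods [14,22] and Levenberg–Marquardt methods [21]. Higher orders are obtained by reusing a Jacobian [7]. Lee and Wright [13] recently treated generalized equations with Hölder continuous Jacobians and Hölderian error bounds. All of these results require a solution to exist.

For (2) this requirement is essential. If $v\neq0$ and $J$ is continuous near $z\in X^*$, then $J(z)v=0$ by Lemma 2.1. The step at $z$ is therefore $-2v/\|v\|$, and the iterates cannot converge to $z$.

Three other lines of work apply when $v\ne0$.

- Levenberg–Marquardt methods for nonzero residuals have been analysed under an error bound on $J^{\mathrm T}F$ [3,9]. Their rate depends on the size of $(J(x)-J(z))^{\mathrm T}v$. It is linear when this term is a small multiple of $\|x-z\|$, and superlinear when the term is of higher order.
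- Newton's method for $\|F\|^2$, and fast infeasibility detection as in [5], use second derivatives of $F$. Structured secant methods [6] approximate these derivatives and converge superlinearly when they exist and the Hessian of $\|F\|^2$ is nonsingular.
- Fixed-point methods recover $v$ from diverging iterates [1,18]. The accelerated scheme of Park and Ryu [17] does so at the optimal, sublinear, worst-case rate for nonexpansive maps.

Monotonicity alone does not rescue the Gauss–Newton method. Let $F(x)=x/\max\{1,\|x\|\}-(\beta,0)^{\mathrm T}$ on $\mathbb R^2$, with $\beta>1$. Then $X^*=\{(t,0):t\ge1\}$, and $\|F(x)-v\|$ provides a local error bound at each point of $X^*$ with $t>1$. Outside the unit disc, a Gauss–Newton step changes the polar angle $\varphi$ to $\varphi-\arctan(\beta\sin\varphi)=(1-\beta)\varphi+O(\varphi^3)$. The method is only linear for $\beta<2$, and $X^*$ repels it for $\beta>2$.

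We show that quadratic convergence can nevertheless be retained for a residual of any size, using first derivatives only. The method is built on the map

$$G_\tau(x)=F(x)-F\big(x-\tau F(x)\big),\qquad \tau>0. \tag{3}$$

This map does not involve $v$, is as smooth as $F$, and vanishes on $X^*$. Our main observation is that, for suitable $\tau$, it inherits the error bound of $F-v$.

The map $G_\tau$ need not be monotone, so the parameter in (2) no longer guarantees a nonsingular matrix. We use the larger parameter $\|G_\tau(x_k)\|^{1/2}$, and the correction step compensates for it. The point $x-\tau F(x)$ is the trial point of the extragradient method [12], and square-root regularization is familiar from convex minimization [15]. We are not aware of earlier use of (3) to obtain a fast method for inconsistent systems.

Section 2 proves local quadratic convergence. It also gives a variant that reduces to (2) after one iteration when (1) is solvable. Section 3 globalizes the method. Section 4 shows that every $\tau>0$ is admissible for convex gradients. Section 5 proves the lower bound for methods that stay near their starting point, and Section 6 concludes.

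## 2. Local convergence analysis of the two-point method

The method is as follows.

**Algorithm 1**

*Step 1.* Given $x_0\in\mathbb R^n$ and $\tau>0$, set $k=0$.

*Step 2.* Compute $y_k=x_k-\tau F_k$ and $G_k=F_k-F(y_k)$. If $G_k=0$, set $s_k=0$ and go to Step 4.

*Step 3.* Set $W_k=J_k-J(y_k)(I-\tau J_k)$ and $\lambda_k=\|G_k\|^{1/2}$. Solve

$$(W_k+\lambda_kI)d_k=-G_k,\qquad (W_k+\lambda_kI)s_k=-G_k+\lambda_kd_k. \tag{4}$$

*Step 4.* Set $x_{k+1}=x_k+s_k$ and $k:=k+1$, and go to Step 2.

We use three standard facts [19, Chapter 12]. A continuous monotone map on $\mathbb R^n$ is maximal monotone. The closure of its range is convex. The preimage of each point is closed and convex.

The first lemma is known in the language of nonexpansive maps; see [2,18].

**Lemma 2.1.** *The map $F$ has a single value $v$ on $X^*$, and $X^*=F^{-1}(v)$ is closed and convex. Moreover,*

$$\langle F(x)-v,v\rangle\ge0\quad\forall x\in\mathbb R^n,\qquad z-tv\in X^*\quad\forall z\in X^*,\ t\ge0. \tag{5}$$

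*Proof.* For $z\in X^*$, the vector $F(z)$ is the projection of the origin onto the closure of the range of $F$. This gives the first assertions and the inequality in (5). For $t\ge0$ and every $x$,

$$\langle F(x)-v,\,x-(z-tv)\rangle=\langle F(x)-v,x-z\rangle+t\langle F(x)-v,v\rangle\ge0 .$$

Maximality gives $F(z-tv)=v$. ∎

From now on $\bar x$ denotes the projection of $x$ onto $X^*$, and $e(x)=\|x-\bar x\|$. We will twice use the implication

$$\langle u-g,u-q\rangle\le0\quad\Longrightarrow\quad\|u\|^2\le\|g\|^2+\|q\|^2. \tag{6}$$

To prove it, note that the hypothesis places $u$ in the ball with diameter $[g,q]$. Hence $\|u\|\le\frac12\|g+q\|+\frac12\|g-q\|$, and the parallelogram law gives (6).

**Lemma 2.2.** *For every $\tau>0$, the map $G_\tau$ vanishes on $X^*$, and*

$$\|F(x)-v\|^2\le\|G_\tau(x)\|^2+\tau^{-2}e(x)^2\qquad\forall x\in\mathbb R^n. \tag{7}$$

*Proof.* The first assertion follows from (5). Put $u=F(x)-v$, $g=G_\tau(x)$ and $h=x-\bar x$. The values of $F$ at $x-\tau F(x)$ and $\bar x-\tau v$ differ by $u-g$, and the points themselves differ by $h-\tau u$. By monotonicity, $\langle u-g,h-\tau u\rangle\ge0$. Apply (6) with $q=h/\tau$. ∎

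**Assumption 2.3.** *For some $x^*\in X^*$ and constants $b,c,L>0$:*

*(a) On each of the balls $N(x^*,b)$ and $N(x^*-\tau v,b)$, the Jacobian exists, is bounded by $L$, and is Lipschitz continuous with constant $L$.*

*(b) $\|F(x)-v\|\ge c\,e(x)$ for all $x\in N(x^*,b)$.*

When $v=0$ the two balls coincide, and these are the smoothness and error bound assumptions of [8].

Put $b_1=b/(1+\tau L)$. The map $x\mapsto x-\tau F(x)$ sends $N(x^*,b_1)$ into $N(x^*-\tau v,b)$. Thus on $N(x^*,b_1)$,

$$G_\tau'(x)=J(x)-J(x-\tau F(x))\,(I-\tau J(x)).$$

There is a constant $L_1\ge L$, depending only on $L$ and $\tau$, that bounds both $G_\tau'$ and its Lipschitz constant on this ball. Also $\|\bar x-x^*\|\le\|x-x^*\|$, because the projection is nonexpansive.

The next lemma describes the Jacobians on $X^*$. The link between an error bound and the kernel of the Jacobian was studied for general systems in [4].

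**Lemma 2.4.** *Suppose Assumption 2.3 holds. Let $z\in X^*\cap N(x^*,b_1)$, and put $A=J(z)$, $A'=J(z-\tau v)$, $\bar W=G_\tau'(z)$ and $K=\ker A$.*

*(a) The matrices $A$, $A'$ and $\bar W$ vanish on $K$ and have their ranges in $K^\perp$. If $z=\bar x$, then $x-z\in K^\perp$.*

*(b) $\|Ah\|\ge c\|h\|$ for all $h\in K^\perp$.*

*(c) If $v=0$ or $\tau c>1$, there is $\gamma\in(0,c]$, depending only on $c$ and $\tau$, such that*

$$\|\bar Wh\|\ge\gamma\|h\|\qquad\forall h\in K^\perp. \tag{8}$$

*Proof.* (a) Let $w\in K$. Then $F(z+tw)-v=O(t^2)$ as $t\downarrow0$. By the error bound there are points $z_t=z+tw+O(t^2)$ in $X^*$. By (5), $F(z_t-\tau v)=v=F(z-\tau v)$, so $A'w=0$.

If $z=\bar x$, then $\langle x-z,z_t-z\rangle\le0$, so $\langle x-z,w\rangle\le0$. This holds for every $w\in K$, and hence $x-z\in K^\perp$.

The matrices $A$ and $A'$ are positive semidefinite, though not necessarily symmetric. If such a matrix $B$ satisfies $Bw=0$, then $w^{\mathrm T}(B+B^{\mathrm T})w=0$. Hence $(B+B^{\mathrm T})w=0$, and so $B^{\mathrm T}w=0$. The ranges of $A$ and $A'$ are therefore orthogonal to $K$. The statements about $\bar W=A-A'+\tau A'A$ follow.

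(b) The map $F$ is constant on the convex set $X^*$, so $X^*\subset z+K$. Thus $e(z+th)\ge t\|h\|$ for $h\in K^\perp$ and $t>0$. Apply the error bound at $z+th$, divide by $t$, and let $t\downarrow0$.

(c) If $v=0$, then $\bar W=\tau A^2$, and we take $\gamma=\min\{c,\tau c^2\}$. If $\tau c>1$, then (7) and the error bound give

$$\|G_\tau(x)\|\ge(c^2-\tau^{-2})^{1/2}e(x)\qquad\forall x\in N(x^*,b).$$

The argument of (b), applied to $G_\tau$, yields (8) with $\gamma=(c^2-\tau^{-2})^{1/2}$. ∎

We now estimate one step. The lemma covers both (4) and (2).

**Lemma 2.5.** *Suppose Assumption 2.3 holds and (8) holds, with some $\gamma\in(0,c]$, at every $z\in X^*\cap N(x^*,b_1)$. Consider either of the choices*

*(i) $G=G_\tau$ and $\lambda=\|G(x)\|^{1/2}$;*

*(ii) $G=F$ and $\lambda=\|F(x)\|$, in the case $v=0$.*

*There are $r>0$ and $C_0\ge1$, depending only on $b,c,L,\tau,\gamma$, with the following property. For $x\in N(x^*,r)\setminus X^*$ we have $\lambda>0$, and the matrix $W=G'(x)$ makes $W+\lambda I$ nonsingular. The step defined by $(W+\lambda I)d=-G(x)$ and $(W+\lambda I)s=-G(x)+\lambda d$ satisfies*

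$$\|s\|\le C_0\,e(x),\qquad e(x+s)\le C_0\,e(x)^2. \tag{9}$$

*Proof.* The letter $C$ denotes constants that depend only on the listed quantities. For $y\in N(x^*,b_1)$,

$$\|G(y)-G'(\bar y)(y-\bar y)\|\le\tfrac12L_1e(y)^2 .$$

By Lemma 2.4(a),(b) and (8), it follows that

$$\tfrac12\gamma\,e(y)\le\|G(y)\|\le L_1e(y)\qquad\forall y\in N\big(x^*,\min\{b_1,\gamma/L_1\}\big). \tag{10}$$

Write $e=e(x)$, $h=x-\bar x$, $\bar W=G'(\bar x)$ and $K=\ker J(\bar x)$. For small $r$, both choices of $\lambda$ satisfy

$$0<e\le C\lambda,\qquad\lambda^2\le Ce,\qquad\lambda\le\gamma/2. \tag{11}$$

The subspaces $K$ and $K^\perp$ are invariant under $\bar W$. The matrix $\bar T=\lambda(\bar W+\lambda I)^{-1}$ exists. It is the identity on $K$, and on $K^\perp$ its norm is at most $\lambda/(\gamma-\lambda)\le2\lambda/\gamma\le1$. Since $h\in K^\perp$,

$$\|\bar T\|\le1,\qquad\|\bar Th\|\le2\lambda e/\gamma .$$

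Next, $T=\lambda(W+\lambda I)^{-1}$ exists and $\|T\|\le2$. In case (i) we have $\lambda^2\ge\gamma e/2$, so $\|W-\bar W\|\le L_1e\le\lambda/2$ for small $r$, and the Banach perturbation lemma applies. In case (ii), $W$ is positive semidefinite, so $\|T\|\le1$.

The identity $T=\bar T+\lambda^{-1}T(\bar W-W)\bar T$ and (11) now give

$$\|Th\|\le(1+2L_1e/\lambda)\|\bar Th\|\le C\lambda e. \tag{12}$$

Write $G(x)=Wh+\rho$, where $\|\rho\|\le\frac12L_1e^2$. We have $TW=WT=\lambda(I-T)$ and $s=-\lambda^{-1}(I+T)T\,G(x)$. Therefore

$$s=-(I-T^2)h-\lambda^{-1}(I+T)T\rho,$$

$$G(x)+Ws=T^2G(x)=\lambda(I-T)Th+T^2\rho .$$

By (11), the first identity gives $\|s\|\le Ce$. By (11) and (12), the second gives $\|G(x)+Ws\|\le C(\lambda^2e+e^2)\le Ce^2$.

For small $r$, the point $x+s$ lies in the ball in (10). Hence

$$\tfrac12\gamma\,e(x+s)\le\|G(x+s)\|\le\|G(x)+Ws\|+\tfrac12L_1\|s\|^2\le Ce^2. \qquad ∎$$

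The correction is what makes (9) hold in case (i). Without it the linearized residual would be $\lambda\|d\|$, which is of order $e^{3/2}$.

**Theorem 2.6.** *Let $F$ be continuous and monotone with $X^*\neq\emptyset$. Suppose Assumption 2.3 holds and either $v=0$ or $\tau c>1$. There are $r_0,C_1>0$, depending only on $b,c,L,\tau$, such that for every $x_0\in N(x^*,r_0)$, Algorithm 1 is well defined and converges to some $\hat x\in X^*$. For all $k\ge0$,*

$$\|x_{k+1}-\hat x\|\le C_1\|x_k-\hat x\|^2,\qquad\|F_{k+1}-v\|\le C_1\|F_k-v\|^2. \tag{13}$$

*In particular, the radius and the rate do not depend on $n$ or on $\|v\|$.*

*Proof.* Take $r\le b$ and $C_0$ from Lemma 2.5, and set

$$r_0=\min\left\{\frac{r}{1+2C_0},\ \frac1{2C_0}\right\},\qquad e_k=e(x_k).$$

If $x_k\in X^*$, then $s_k=0$ and (9) is trivial. Induction using (9) gives

$$e_{k+1}\le C_0e_k^2\le\tfrac12e_k,\qquad\|x_{k+1}-x^*\|\le\|x_0-x^*\|+C_0\sum_{i=0}^ke_i<r .$$

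Thus every step is defined and the step lengths are summable. The limit $\hat x$ belongs to $X^*$, and $e_k\le\|x_k-\hat x\|\le2C_0e_k$. We also have $ce_k\le\|F_k-v\|\le Le_k$. These bounds and $e_{k+1}\le C_0e_k^2$ give (13). ∎

When (1) is solvable, the second evaluation point can be dropped automatically.

**Corollary 2.7.** *Modify Algorithm 1 by taking the step (2) whenever $k\ge1$ and $0<\|F_k\|\le\frac12\|F_{k-1}\|$. Under the hypotheses of Theorem 2.6, the modified method satisfies (13) for all $x_0$ sufficiently close to $x^*$. If $v=0$, every nonzero step after the first iteration is the step (2).*

*Proof.* If $v\ne0$, reduce $r$ so that $\|F\|<2\|v\|$ on $N(x^*,r)$. Since $\|F_k\|\ge\|v\|$, the new rule is never used.

If $v=0$, both kinds of step satisfy (9), so the proof of Theorem 2.6 applies. Moreover, $\|F_{k+1}\|\le C_1\|F_k\|^2\le\frac12\|F_k\|$ when $x_0$ is close enough to $x^*$. ∎

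For solvable systems we thus recover the rate of [8, Theorem 2.6], under the same assumptions and, after the first iteration, at the same cost.

## 3. A globally convergent algorithm

The usual proximal and projection iterations have no limit point when $v\neq0$. We obtain starting points from two Tikhonov problems instead. The first estimates $v$, and the second approximately solves $F(x)=v$.

A second difficulty is that $G_\tau$ may have zeros outside $X^*$. We exclude them by applying (7) with increasing values of $\tau$.

**Algorithm 2**

*Step 1.* Given pairs $(a_j,\tau_j)\in\mathbb R^n\times(0,\infty)$ for $j\ge1$, set $j=1$.

*Step 2.* Put $\varepsilon=1/j$. Find $p_j$ and then $w_j$ such that

$$\|F(p_j)+\varepsilon^2(p_j-a_j)\|\le\varepsilon^2,\qquad\|F(w_j)-F(p_j)+\varepsilon(w_j-a_j)\|\le\varepsilon^2. \tag{14}$$

*Step 3.* Run Algorithm 1 with $x_0=w_j$ and $\tau=\tau_j$. Continue as long as iteration $k$ is defined and satisfies

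$$\|s_k\|\le2^{-2^k},\qquad\|G_{2^k}(x_k)\|\le2^{-k}. \tag{15}$$

*Step 4.* If the run is interrupted, set $j:=j+1$ and go to Step 2.

Both maps in (14) are continuous and strongly monotone, so each has a zero. Any globally convergent method for solvable monotone equations, such as that of Solodov and Svaiter [20], meets the tolerances in finitely many steps. The test (15) costs one more value of $F$ per iteration.

The next lemma is a perturbed form of the classical convergence theorem for Tikhonov regularization.

**Lemma 3.1.** *If $a_j=a$ along an infinite set of indices, then any points $w_j$ satisfying (14) converge to $\bar a$ along that set.*

*Proof.* Put $D=e(a)$. The first inequality in (14) says that $p_j=a'-\varepsilon^{-2}F(p_j)$ for some $a'$ with $\|a'-a\|\le1$. Monotonicity between $p_j$ and $\bar a-\varepsilon^{-2}v\in X^*$ gives

$$\big\langle F(p_j)-v,\ a'-\bar a-\varepsilon^{-2}(F(p_j)-v)\big\rangle\ge0 .$$

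Hence $\|F(p_j)-v\|\le\varepsilon^2(D+1)$.

The second inequality in (14) then says that $F(w_j)-v=\varepsilon(a''-w_j)$ for some $a''$ with $\|a''-a\|\le\varepsilon(D+2)$. Monotonicity between $w_j$ and $\bar a$ gives $\langle a''-w_j,w_j-\bar a\rangle\ge0$, so $\|w_j-a''\|\le\|\bar a-a''\|$.

It follows that $\{w_j\}$ is bounded and $F(w_j)\to v$. Every accumulation point lies in $X^*$ at distance at most $D$ from $a$, and therefore equals $\bar a$. ∎

**Assumption 3.2.** *There is $\Lambda>0$ such that $\|F(x)-F(y)\|\le\Lambda(1+\|x\|+\|y\|)\|x-y\|$ for all $x,y$.*

This holds if either $F$ or $J$ is Lipschitz continuous on $\mathbb R^n$.

**Theorem 3.3.** *Let $F$ be continuous and monotone with $X^*\ne\emptyset$.*

*(a) If a run in Step 3 is never interrupted, its iterates converge to some $\hat x\in X^*$, and $\|x_k-\hat x\|\le2\cdot2^{-2^k}$ for all $k$.*

*(b) Suppose Assumption 3.2 holds. Suppose also that some pair $(a,\tau)$ occurs infinitely often in Step 1, and that the hypotheses of Theorem 2.6 hold for $x^*=\bar a$ and this $\tau$. Then, after finitely many restarts, a run is never interrupted.*

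*Proof.* (a) The first test in (15) gives convergence and the stated bound. By (7) and the second test,

$$\|F_k-v\|^2\le4^{-k}\big(1+e(x_k)^2\big)\to0 .$$

Hence $F(\hat x)=v$.

(b) Suppose that every run is interrupted. By Lemma 3.1, there are runs with parameter $\tau$ that start arbitrarily close to $x^*$. For such a run, the proof of Theorem 2.6 shows that all iterations are defined, that $x_k\in N(x^*,r)$, and that

$$\|s_k\|\le C_0e_k\le(C_0e_0)^{2^k}.$$

For $t\ge1$, the points $x_k-tF_k$ and $\bar x_k-tv\in X^*$ have norm $O(t)$ and are at most $(1+tL)e_k$ apart. By Assumption 3.2,

$$\|G_t(x_k)\|\le\|F_k-v\|+\|F(x_k-tF_k)-v\|\le C_2t^2e_k,$$

where $C_2$ does not depend on the run, on $k$ or on $t$. Since $C_0\ge1$,

$$2^k\|G_{2^k}(x_k)\|\le C_2\,8^ke_k\le C_2(8C_0e_0)^{2^k}.$$

Both tests in (15) therefore hold for every $k$ once $e_0$ is small enough. This is a contradiction. ∎

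For a fixed anchor $a$, a sequence $\tau_j$ that takes every positive integer value infinitely often removes the need to know $c$, provided the smoothness assumption holds along the ray from $\bar a$.

In principle the anchor need not be chosen well either. The hypotheses of Theorem 2.6 survive small changes of $\tau$ and of $x^*$ within $X^*$. So if every pair in $\mathbb Q^n\times\mathbb Q_{>0}$ occurs infinitely often, part (b) applies as soon as those hypotheses hold for one pair $(x^*,\tau)$. We do not bound the number of restarts.

## 4. Application to convex functions that may be unbounded below

Let $F=\nabla f$, where $f:\mathbb R^n\to\mathbb R$ is convex and differentiable. Then $X^*$ is the set of points at which the gradient norm is smallest. By (5),

$$f(z-tv)=f(z)-t\|v\|^2\qquad(z\in X^*,\ t\ge0).$$

Thus either $X^*$ is the set of minimizers of $f$, or its points are the origins of rays along which $f$ decreases at the greatest possible asymptotic rate. Gradient methods for finding the smallest gradient norm are studied in [10].

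For such maps, no lower bound on $\tau$ is needed.

**Theorem 4.1.** *Let $F=\nabla f$ with $f$ convex and $X^*\ne\emptyset$. Suppose Assumption 2.3 holds for some $\tau>0$. Then the conclusions of Theorem 2.6 hold. These hypotheses may also replace those of Theorem 2.6 in Corollary 2.7 and Theorem 3.3(b).*

*Proof.* The condition "$v=0$ or $\tau c>1$" was used only to prove (8). We prove (8) with $\gamma=c\,(1+(\tau c)^{-2})^{-1/2}$, in the notation of Lemma 2.4.

Put $\tilde f(x)=f(x)-\langle v,x\rangle$. The inequality in (5) shows that $\tilde f(x-\tau v)\le\tilde f(x)$ for all $x$. Both $z$ and $z-\tau v$ minimize $\tilde f$. Comparing second-order expansions at these two points gives $0\preceq A'\preceq A$, and both matrices are symmetric.

Let $M$ be the pseudoinverse of $A$. By Lemma 2.4(b), $\|M\|\le1/c$. For any $y$, put $q=A'y\in K^\perp$. The Cauchy–Schwarz inequality for $A'$ gives

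$$\langle q,Mq\rangle^2=\langle A'y,Mq\rangle^2\le\langle A'y,y\rangle\,\langle AMq,Mq\rangle=\langle q,y\rangle\,\langle q,Mq\rangle .$$

Since $\langle q,y\rangle\ge0$, we obtain

$$\langle q,Mq-y\rangle\le0. \tag{16}$$

Now let $h\in K^\perp$, $u=Ah$ and $g=\bar Wh$, and take $y=h-\tau u$. Then $q=u-g$ and $Mq-y=\tau u-Mg$. By (16) and (6),

$$c^2\|h\|^2\le\|u\|^2\le\|g\|^2+\tau^{-2}\|Mg\|^2\le\big(1+(\tau c)^{-2}\big)\|g\|^2 .$$

This is (8). ∎

In particular, suppose the Hessian is Lipschitz continuous and the error bound holds on a single ball $N(x^*,b)$. Then Assumption 2.3 holds, with radius $b/2$, for every $\tau>0$ such that $\tau\|v\|\le b/2$. For convex functions, quadratic convergence therefore needs no smoothness beyond that one ball. Theorem 4.1 also covers the example in Section 1 for every $\beta>1$.

## 5. A lower bound for methods that stay near the starting point

When $v\neq0$, Theorem 2.6 uses an evaluation point at distance about $\tau\|v\|>\|v\|/c$ from the iterate. We show that, unlike in Section 4, this feature cannot be removed for general monotone maps.

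The proof embeds a hard quadratic problem into a monotone map. Its last step is the classical resisting-oracle argument of Nemirovski and Yudin [16].

**Theorem 5.1.** *There are absolute constants $\delta,L>0$ with the following property. Let $m\ge0$, $n\ge2m+3$ and $0<\varepsilon\le\delta/8$. Let $u_0\in\mathbb R^n$ be a unit vector, and put $\Omega=N(u_0,\delta/4)$.*

*Consider any deterministic method that evaluates $F$ and $J$ at $m$ adaptively chosen points of $\Omega$ and then returns a point $\hat x\in\Omega$. There is a Lipschitz continuous monotone map $F:\mathbb R^n\to\mathbb R^n$ such that:*

*(a) $\|v\|=1$, and some $x^*\in X^*$ satisfies $\|x^*-u_0\|\le2\varepsilon$;*

*(b) Assumption 2.3 holds at $x^*$ with $b=\delta$, $c=1/2$ and $L$, for every $\tau>2$;*

*(c) $e(\hat x)\ge\varepsilon^{m+1}/4$.*

*Proof.* **Step 1: a local model.** Let $p$ be a unit vector, and let $H$ be symmetric with $I\preceq H\preceq2I$. Define

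$$Q(\theta)=\tfrac12\langle H(\theta-p),\theta-p\rangle,\qquad F^0(x)=\Big[1+(20\|x\|-18)\,Q\Big(\frac{x}{\|x\|}\Big)\Big]\frac{x}{\|x\|}.$$

Write $x=tp+w$ with $w\perp p$, and write $F^0=(1+\phi)p+\psi$ with $\psi\perp p$. Expansion in $w$ gives

$$\phi=\frac{(20t-18)\langle Hw,w\rangle-\|w\|^2}{2t^2}+R_1,\qquad\psi=\frac wt+R_2 .$$

The remainders and their first two $w$-derivatives vanish at $w=0$ for all $t$ near $1$. The derivatives of $F^0$ up to order four are bounded by absolute constants on $\frac12\le\|x\|\le2$. Hence, with absolute constants, $R_i$ and $\partial_tR_i$ are $O(\|w\|^3)$, and $\partial_wR_i$ is $O(\|w\|^2)$.

At $t=1$, the leading term of $\phi$ is $\langle Hw,w\rangle-\frac12\|w\|^2$. Its $t$-derivative there is $8\langle Hw,w\rangle+\|w\|^2$, and its $w$-gradient has norm at most $3\|w\|$. We can therefore fix an absolute $\delta\le1/500$ such that, for $|t-1|\le2\delta$ and $\|w\|\le\delta$,

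$$\begin{gathered}0.4\|w\|^2\le\phi\le2\|w\|^2,\qquad8\|w\|^2\le\partial_t\phi\le18\|w\|^2,\qquad\|\partial_w\phi\|\le3.5\|w\|,\\ \|\psi-w\|\le3\delta\|w\|,\qquad\|\partial_t\psi\|\le1.5\|w\|,\qquad\|\partial_w\psi-I\|\le0.01 .\end{gathered} \tag{17}$$

**Step 2: a monotone extension.** Fix a smooth function $\chi$ with $\chi(t)=0$ for $t\le1-2\delta$, $\chi(t)=1$ for $t\ge1-\delta$, and $0\le\chi'\le2/\delta$. On the convex set $Z=\{tp+w:t\le1+\delta,\ \|w\|\le\delta\}$ define

$$F=(1+\chi\phi)\,p+w+\chi\,(\psi-w),$$

which is understood as $p+w$ where $\chi=0$. The Jacobian of $F$ is bounded and Lipschitz continuous on $Z$, with an absolute constant $L$.

Split the Jacobian into blocks according to $(t,w)$. By (17), the scalar block $\alpha=\chi'\phi+\chi\,\partial_t\phi$ satisfies

$$(0.4\chi'+8\chi)\|w\|^2\le\alpha\le1 .$$

The $(w,w)$ block is within $0.01$ of the identity. The norms of the two off-diagonal blocks sum to at most $(5\chi+3\delta\chi')\|w\|$. By the Cauchy–Schwarz inequality,

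$$(5\chi+3\delta\chi')^2\|w\|^2\le\big(\tfrac{25}{8}+45\delta\big)\alpha\le1.8^2\,\alpha .$$

For $d=\sigma p+h$ with $h\perp p$, it follows that

$$\langle Jd,d\rangle\ge\alpha\sigma^2-1.8\sqrt\alpha\,|\sigma|\|h\|+0.99\|h\|^2\ge0.09\,(\alpha\sigma^2+\|h\|^2),$$

$$\|Jd\|^2\le2.81^2\big(\sqrt\alpha\,|\sigma|+\|h\|\big)^2\le16\,(\alpha\sigma^2+\|h\|^2).$$

Thus $\langle Jd,d\rangle\ge\|Jd\|^2/200$. Integrating along segments and using Jensen's inequality gives

$$\langle F(x)-F(y),x-y\rangle\ge\|F(x)-F(y)\|^2/200\qquad\forall x,y\in Z .$$

Equivalently, $I-F/100$ is nonexpansive on $Z$. By Kirszbraun's theorem [11], it has a nonexpansive extension to $\mathbb R^n$. This extends $F$ to a Lipschitz continuous monotone map on $\mathbb R^n$.

**Step 3: the least-squares solutions.** We have $F(tp)=p$ for all $t\le1+\delta$. Letting $t\to-\infty$ in $\langle F(x)-p,x-tp\rangle\ge0$ gives $\langle F(x),p\rangle\ge1$ for every $x$. Hence $v=p$, and $x^*=p$ belongs to $X^*$.

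On $Z$, (17) gives $\|F(x)-v\|\ge\frac12\|w\|\ge\frac12e(x)$. This proves (b). It also shows that $X^*\cap Z$ lies on the line $\mathbb Rp$. Since $X^*$ is convex and contains the interior point $p$ of $Z$, we have $X^*\subset\mathbb Rp$.

**Step 4: the choice of $H$ and $p$.** For orthonormal vectors $u_0,\dots,u_{m+1}$, put

$$B=I-\varepsilon\sum_{j=1}^{m+1}u_ju_{j-1}^{\mathrm T},\qquad H=\tfrac32B^{\mathrm T}B,\qquad p=\kappa\sum_{j=0}^{m+1}\varepsilon^ju_j,$$

where $\kappa=(\sum_{j=0}^{m+1}\varepsilon^{2j})^{-1/2}$. Then $I\preceq H\preceq2I$, $\|p-u_0\|\le2\varepsilon$ and $Bp=\kappa u_0$. This proves (a), and it gives $Q(\theta)=\frac34\|B\theta-\kappa u_0\|^2$.

We have $\Omega\subset N(p,\delta)$, and $F=F^0$ on that ball. So the answer at $x\in\Omega$ is determined by $x$, $Q(\theta)$ and $\nabla Q(\theta)$, where $\theta=x/\|x\|$. If $x\perp u_j$ for all $j\ge i$, then $Q(\theta)$ and $\nabla Q(\theta)=\frac32B^{\mathrm T}(B\theta-\kappa u_0)$ depend only on $x$ and $u_0,\dots,u_i$.

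Let $x_1,\dots,x_m$ be the points requested by the method, and put $x_{m+1}=\hat x$. Once $x_i$ is known, choose $u_i$ orthogonal to $u_0,\dots,u_{i-1}$ and to $x_1,\dots,x_i$. This is possible because $n\ge2m+3$. Later choices do not change the earlier answers, so all the answers agree with the final map $F$.

Finally, $\hat x\perp u_{m+1}$ and $X^*\subset\mathbb Rp$. Therefore

$$e(\hat x)\ge\operatorname{dist}(\hat x,\mathbb Rp)=\|\hat x\|\operatorname{dist}(p,\mathbb R\hat x)\ge\|\hat x\|\,\kappa\varepsilon^{m+1}\ge\varepsilon^{m+1}/4. \qquad ∎$$

On the same maps, for small $\varepsilon$, Algorithm 1 with $\tau=3$ and $x_0=u_0$ reaches error at most $(C\varepsilon)^{2^k}$ after evaluations at $2k$ points, where $C$ is an absolute constant. The radius of $\Omega$ is a fixed multiple of $\|v\|/c$. In this sense the distance used in Theorem 2.6 is of the necessary order.

## 6. Concluding remarks

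The quadratic convergence theorem of Fan and Yuan extends to monotone systems that have no solution. It suffices that the least residual $v$ be attained, that $F-v$ satisfy the local error bound, and that the Jacobian be Lipschitz continuous near the two evaluation points. For convex gradients these points may be arbitrarily close together. For general monotone maps we require $\tau c>1$, and Theorem 5.1 shows that a separation of this order is needed for dimension-independent superlinear convergence of deterministic methods.

The results are theoretical, and we report no numerical tests. They do not cover problems in which $\inf\|F\|$ is not attained. We also leave open whether one Jacobian per iteration can give quadratic convergence when $v\ne0$.
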